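# The Price of Periodic Communication in Online Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized online multi-task learning, $m$ workers compete with a matrix of unit nuclear norm and talk to their neighbors once every $\tau$ rounds. Existing analyses leave two questions open: 1) how much regret the period $\tau$ must cost; 2) which property of the network determines the regret. We study both for convex losses whose gradient matrices have columns of norm at most $1$ and squared spectral norm at most $s$. We allow unconstrained predictions and unlimited messages, and assume dimension $d\ge m$ and a sufficiently long horizon $T$. For $s\tau\le m$, the minimax regret on the complete graph is
$$\Theta\Big(\sqrt{s\tau T\,\ln(2m/s)/\ln(2\tau)}\Big).$$
On every connected network it is $\sqrt{s\tau D_{s\tau}T}$ up to a factor $O(\sqrt{\ln(2s)\ln(2m/s)})$, where $D_w$ is a diameter measured with layers of $w$ workers. We also obtain the exact order for grids, rings, and vertex-transitive networks of diameter $D$ with $s\tau D\le m^{1/8}$. On a ring, communication gains at most a constant factor. The lower bounds hold for hinge-loss classification.

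## 1 Introduction

Multi-task learning couples related tasks so that each benefits from the data of the others. A standard coupling bounds the nuclear norm of the matrix $W=[w^1,\dots,w^m]\in\mathbb R^{d\times m}$ of task models. Its benefit in online learning depends on the squared spectral norm $s$ of the gradient matrices. Independent learners have regret $\sqrt{mT}$, while a centralized learner has regret $O(\sqrt{sT\ln m})$ (Cavallanti, Cesa-Bianchi, and Gentile 2010; Kakade, Shalev-Shwartz, and Tewari 2012). When the instances of different tasks in a round are close to orthogonal, $s=O(1)$ and the gain is large.

Yang and Li (2020) place the tasks on a network whose workers synchronize every $\tau$ rounds. For their algorithm DROM-D they state a regret bound $O(m\tau^{3/2}\sqrt T)$, assuming Lipschitz losses for each task and iterates that remain in the nuclear-norm ball. Their experiments vary the period and the topology, but the bound does not involve the topology. We ask how much of the centralized gain any algorithm can retain in this communication model.

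Known tools give upper bounds. Matrix mirror descent combined with the delay reduction of Weinberger and Ordentlich (2002) has regret $O(\sqrt{s\tau DT\ln m})$ on a network of diameter $D$. For a vector comparator, van der Hoeven, Hadiji, and van Erven (2022) improve on the diameter by clustering the network.

Known lower bounds do not transfer. Those for delayed feedback repeat a loss during the delay. Here a worker sees its own loss at once and can profit from the repetition. Those based on the spectral gap (Wan et al. 2024) charge each learner for the losses of all the others. Achddou, Cesa-Bianchi, and Laforgue (2024) treat one active agent per round and comparators of small variance. Patel et al. (2023) show that collaboration does not help when gradients are bounded only machine by machine, which corresponds to our case $s=m$. We know of no earlier lower bound for the present problem that grows with the period or with the size of distances in the network.

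Our contributions, under the assumptions of Section 2, are the following.

1. We prove a lower bound for every network and period (Theorem 1). Each label sweeps across the workers faster than any message about it.
2. We give an explicit algorithm whose local steps reduce the logarithmic factor of matrix mirror descent (Theorem 2).
3. We show that a single graph parameter determines the minimax regret of every connected network up to a logarithmic factor (Theorem 3).
4. We determine the regret up to universal constants for the networks in Table 1 (Theorem 4).

**Table 1.** Order of $(\text{regret})^2/T$, for $s\tau\le m\le d$ and $T\ge3\tau^2D^2\ln(2m/s)$.

| Network | Upper bound from known tools | Minimax value |
|---|---|---|
| Complete | $\min\{m,\ s\tau\ln m\}$ | $s\tau\ln(2m/s)/\ln(2\tau)$ |
| Vertex-transitive, $s\tau D\le m^{1/8}$ | $s\tau D\ln m$ | $s\tau D\ln m/\ln(2\tau D)$ |
| Square grid | $\min\{m,\ s\tau\sqrt m\ln m\}$ | $\min\{m,\ s\tau\sqrt m\}$ |
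| Ring | $m$ | $m$ |

## 2 Problem

There are $m\ge2$ workers on a connected graph with distance $\operatorname{dist}$ and diameter $D$. In round $t$, worker $i$ predicts $w_t^i\in\mathbb R^d$ and then observes a convex loss $f_t^i$. With $F_t(W)=\sum_if_t^i(w^i)$, the regret is
$$\mathrm{Reg}_T=\sum_{t=1}^TF_t(W_t)-\min_{\|U\|_*\le1}\sum_{t=1}^TF_t(U).$$
Radius $1$ is the choice of Yang and Li, and other radii follow by scaling. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

We assume the following throughout.

- **Gradients.** Every matrix $G_t=[g_t^1,\dots,g_t^m]$ of subgradients satisfies $\|g_t^i\|\le1$ and $\|G_t\|^2\le s$, for a known integer $1\le s\le m$. The second condition is vacuous when $s=m$.
- **Communication.** After rounds $\tau,2\tau,\dots$, neighbors exchange messages of any length. Round $t$ lies in *period* $\lceil t/\tau\rceil$. Thus $w_t^i$ may depend on $f_{t'}^j$ exactly when
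$$t'<t\quad\text{and}\quad\operatorname{dist}(i,j)\le\lceil t/\tau\rceil-\lceil t'/\tau\rceil.\tag{1}$$
- **Predictions.** $W_t$ need not lie in the nuclear-norm ball. The updates of DROM-D do not project onto it either. The workers know the graph and $T$, and may share randomness.
- **Dimension.** $d\ge m$.

Let $R_T^*$ be the infimum over algorithms of the worst-case expected regret, with the losses fixed in advance. Put
$$\ell=\ln(2m/s),\qquad T_0=3\tau^2D^2\ell .$$

Gradient descent, $W_t=-\eta\sum_{t'<t}G_{t'}$, needs no communication. Since $\|U\|_F\le1$, its regret is at most $1/(2\eta)+\eta mT/2$. Hence
$$R_T^*\le\sqrt{mT}.\tag{2}$$

**Definition.** A *$(k,w)$-layering* consists of disjoint sets $V_0,\dots,V_{k-1}$ of $w$ workers each, such that
$$\operatorname{dist}(i,j)>|a-a'|\qquad\text{for all distinct }i\in V_a,\ j\in V_{a'}.$$
For $w\le m$, the *thick diameter* $D_w$ is the largest $k$ for which a $(k,w)$-layering exists. Any $w$ workers form one layer, so $1\le D_w\le D$.

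### 2.1 Adversarial Construction

The adversary must respect two constraints. No worker may learn a label before predicting it. Also, the spectral bound allows a unit instance to be shown to at most $s$ workers per round. A layering lets the adversary show one example to many workers over several rounds while meeting both.

**Theorem 1.** *Let $h\ge0$ be an integer. If the network has a $(k,\ s\tau(k\tau+1)^h)$-layering and $T\ge2(h+1)k\tau$, then*
$$R_T^*\ge\tfrac16\sqrt{s\tau k(h+1)T}.$$
*If $s\tau>m$ and $T\ge\tau$, then $R_T^*\ge\frac16\sqrt{mT}$. Both bounds hold for hinge losses $[1-y_t^i\langle w,x_t^i\rangle]_+$, even when all instances of round $t$ are announced before the predictions.*

*Proof.* Let $q=k\tau$ and $n=(q+1)^h$. Index the workers of $V_a$ by $(a,p,c,o)$, with $p\in\mathbb Z_\tau$, $c\in[n]$ and $o\in[s]$. Call each of the $q$ pairs $(a,p)$ a *slot*. A worker that is assigned no example in a round receives $x=0$.

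*Schedule.* Put
$$M=\Big\lfloor\frac{T}{(h+1)q}\Big\rfloor-1\ \ge\ \frac{T}{3(h+1)q}.$$
Run stages $r=0,\dots,h$. Each stage lasts $(M+1)k$ periods, numbered from $0$.

A stage has one *wave* for each pair $(b,j)$ with $0\le b<Mk$ and $j\in\mathbb Z_\tau$. The wave carries an independent uniform sign. Its *color* is $(b\bmod k,\,j)$, which we identify with an element of $[q]$. It visits slot $(a,p)$ once, in period $b+a$, at position $j+p \bmod\tau$ within that period.

In period $b'$ at position $j'$, slot $(a,p)$ can be visited only by wave $(b'-a,\,j'-p)$. So the slots visited in any one round receive distinct colors.

*Examples.* Let $\xi_r\in\mathbb R^q$ list, for each color, the sum of the $M$ signs of that color in stage $r$. Let $\hat\xi_r=\xi_r/\|\xi_r\|$, or $e_1$ if $\xi_r=0$. View $\mathbb R^q$ as the span of $e_1,\dots,e_q$ in the space $\mathbb R^{q+1}$ with basis $e_0,\dots,e_q$. Put $z_r=(e_0+\hat\xi_r)/\sqrt2$.

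With $I$ the identity of $\mathbb R^{q+1}$, define for each color $\alpha\in[q]$ the $qn\times n$ matrices
$$B_{0,\alpha}=e_\alpha\otimes I^{\otimes h},$$
$$B_{r,\alpha}=\hat\xi_0\otimes z_1z_1^\top\otimes\dots\otimes z_{r-1}z_{r-1}^\top\otimes e_\alpha e_0^\top\otimes I^{\otimes(h-r)}\qquad(1\le r\le h).$$
The first tensor factor is a column vector in $\mathbb R^q$. The columns fit in $\mathbb R^d$ because $qn\le m\le d$.

When a wave of color $\alpha$ visits slot $(a,p)$ in stage $r$, worker $(a,p,c,o)$ receives column $c$ of $B_{r,\alpha}$ as its instance. Its label is the sign of the wave.

*The gradient bounds hold.* Each $B_{r,\alpha}$ has norm $1$, so instances have norm at most $1$. The matrix $\sum_\alpha B_{r,\alpha}B_{r,\alpha}^\top$ is an orthogonal projection. Since the colors in a round are distinct, the instance matrix $X_t$ satisfies
$$X_tX_t^\top\preceq s\sum_\alpha B_{r,\alpha}B_{r,\alpha}^\top,$$
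and so $\|X_t\|^2\le s$. Every subgradient matrix is $X_t$ times a diagonal matrix with entries in $[-1,1]$.

*No label can be predicted.* A wave meets distinct workers $i\in V_a$ and $i'\in V_{a'}$ in periods that differ by $|a-a'|<\operatorname{dist}(i,i')$. By (1), neither has heard of the other's example when it predicts its own. The instances of a stage depend only on the signs of earlier stages. Each label is therefore independent of the corresponding prediction and instance, and each expected hinge loss is at least $1$.

*The comparator gains.* If $\|U\|_*\le1$, its columns have norm at most $1$, so its losses equal $1-y_t^i\langle u^i,x_t^i\rangle$. By duality of the nuclear and spectral norms,
$$\mathbb E\,\mathrm{Reg}_T\ge\mathbb E\Big\|\sum_t[y_t^1x_t^1,\dots,y_t^mx_t^m]\Big\|.$$
Every wave visits every slot. Apart from zero columns, the matrix on the right therefore consists of $sq$ copies of $H=\sum_{r,\alpha}\xi_{r,\alpha}B_{r,\alpha}$. Its norm is $\sqrt{sq}\,\|H\|$.

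Take the unit vectors $v=z_1\otimes\dots\otimes z_h$ and $u=\hat\xi_0\otimes v$. Then
$$\|H\|\ge u^\top Hv=\|\xi_0\|+\sum_{r=1}^h(z_r^\top\xi_r)(e_0^\top z_r)=\|\xi_0\|+\frac12\sum_{r=1}^h\|\xi_r\|.$$
A sum of $M$ signs has second moment $M$ and fourth moment at most $3M^2$. By Hölder's inequality its mean absolute value is at least $\sqrt{M/3}$. Hence $\mathbb E\|\xi_r\|\ge\mathbb E\|\xi_r\|_1/\sqrt q\ge\sqrt{qM/3}$, and
$$\mathbb E\,\mathrm{Reg}_T\ge\sqrt{sq}\cdot\frac{h+1}{2}\sqrt{\frac{qM}{3}}\ge\frac16\sqrt{sq(h+1)T}.$$
The examples do not depend on the learner, so some fixed sequence attains this bound.

*The case $s\tau>m$.* Let $\tau'=\lfloor m/s\rfloor<\tau$, so that $s\tau'\ge m/2$. There are $M=\lfloor T/\tau\rfloor\lfloor\tau/\tau'\rfloor\ge T/(4\tau')$ disjoint blocks of $\tau'$ rounds, each contained in one period. Use the construction with $k=1$, $h=0$ and $\tau'$ in place of $\tau$, launching $\tau'$ waves in each block. Every wave stays within one period, so the same argument gives regret at least $\sqrt{s\tau'}\sqrt{\tau'M/3}\ge\sqrt{mT/24}$. ∎

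**Remark 1.** Reusing one random signal across rounds that cannot observe each other is the idea behind the independent-set lower bound of Gatmiry and Schneider (2024) for experts. The additional ingredients here are the coloring, which enforces the spectral bound, and the tensor stages. Each further stage multiplies the required width by $k\tau+1$. This is the source of the denominators in Table 1.

### 2.2 Spectral Potential

For $A\in\mathbb R^{d\times m}$ with singular values $\sigma_a$, define
$$\varphi(A)=\sum_{a=1}^m(\cosh\sigma_a-1),\qquad P(A)=\cosh\sqrt{AA^\top},\qquad Q(A)=\cosh\sqrt{A^\top A}.$$
The matrices $P-I$ and $Q-I$ are positive semidefinite, and both have trace $\varphi(A)$. This potential underlies the spectral hypentropy update of Ghai, Hazan, and Singer (2020). Subtracting the constant term follows the intrinsic-dimension argument of Minsker (2017).

We use the theorem of Stahl (2013): for symmetric matrices $X$ and $Y$, there is a positive measure $\nu$ on $[\lambda_{\min}(Y),\lambda_{\max}(Y)]$ such that $\operatorname{tr}e^{X+\theta Y}=\int e^{\theta x}\,d\nu(x)$ for all real $\theta$. Higher derivatives of the trace exponential are controlled for a similar purpose by Carmon et al. (2019).

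**Lemma 1.** *If $\|\Delta\|\le1$ and $L>0$, then*
$$\varphi(A+\Delta)\le\varphi(A)+\langle\nabla\varphi(A),\Delta\rangle+\frac2L\Big[\operatorname{tr}(\Delta Q(A)\Delta^\top)+e^L\operatorname{tr}(\Delta^\top P(A)\Delta)\Big].$$

*Proof.* Let
$$X=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad E=\begin{pmatrix}0&\Delta\\0&0\end{pmatrix},\qquad\psi(\theta)=\operatorname{tr}e^{X+\theta(E+E^\top)}.$$
Then $\psi(\theta)=2\varphi(A+\theta\Delta)+d+m$. Since $e^x-1-x\le x^2$ on $[-1,1]$, Stahl's theorem gives $\psi(1)-\psi(0)-\psi'(0)\le\psi''(0)$.

Work in an orthonormal eigenbasis of $X$, with eigenvalues $\mu_a$. Let $\Lambda(x,y)=\int_0^1e^{\theta x+(1-\theta)y}d\theta$, which equals $(e^y-e^x)/(y-x)$ for $x\ne y$. Duhamel's formula and the symmetry of $\Lambda$ give
$$\psi''(0)=\sum_{a,b}\Lambda(\mu_a,\mu_b)(E_{ab}+E_{ba})^2\le4\sum_{a,b}\Lambda(\mu_a,\mu_b)E_{ab}^2.$$
If $y\ge x+L$, then $\Lambda(x,y)\le e^y/L$. Otherwise $\Lambda(x,y)\le\Lambda(x,x+L)\le e^{x+L}/L$. Hence
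$$\psi''(0)\le\frac4L\Big[\operatorname{tr}(Ee^XE^\top)+e^L\operatorname{tr}(E^\top e^XE)\Big].$$
The diagonal blocks of $e^X$ are $P(A)$ and $Q(A)$, which gives the claim. ∎

**Remark 2.** The $Q$ term couples different workers, so controlling it requires communication. The $P$ term is a sum over columns, and each worker can control its own part. The parameter $L$ moves cost from the first term to the second.

## 3 Distributed Learning

Fix a partition of the workers into clusters $C_j$. Let $\delta_j$ be the diameter of $C_j$, measured in the whole network. Each cluster has a *stretch length* $b_j$ and a *cost* $\gamma_j$:
$$(b_j,\gamma_j)=\begin{cases}(1,\,1)&\text{if }|C_j|=1,\\(\tau\delta_j,\ s\tau\delta_j)&\text{otherwise.}\end{cases}$$
The cost of the partition is $\Gamma=\sum_j\gamma_j$. Either all clusters are singletons or one has cost at least $s$, so $\Gamma\ge s$. Put $L=\ln(2\Gamma/s)$. A superscript $(j)$ selects the columns in $C_j$.

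**Algorithm 1.** Given $\eta>0$, cut time into *windows* of $\tau D$ rounds. For each cluster $j$, cut every window into *stretches* of $b_j$ rounds. A final window or stretch may be shorter. In round $t$:

1. **Global step.** Let $A$ be the sum of the gradient matrices in all earlier windows whose index has the same parity as the current one. Set $\Phi=m/s+\varphi(\eta A)$, $P=P(\eta A)$ and $Q=Q(\eta A)$. Let $Q_j$ be the principal block of $Q-I$ indexed by $C_j$.
2. **Cluster step.** Let $Y_{t,j}$ be the sum of $G_{t'}^{(j)}$ over the earlier stretches of this window with the same parity as the current stretch. Set $Z_t^{(j)}=Y_{t,j}Q_j/\gamma_j$.
3. **Local step.** Let $\Delta_t$ be the sum of $G_{t'}$ over the rounds $t'<t$ of this window. Worker $i$ plays column $i$ of
$$W_t=-\frac1\Phi\Big[\nabla\varphi(\eta A)+\frac{8\eta\Gamma}{L}\Big(Z_t+\frac2sP\Delta_t\Big)\Big].\tag{3}$$

The algorithm respects (1):

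- A full window separates the gradients in $A$ from the present round, so every worker knows $A$.
- A full stretch separates the gradients in $Y_{t,j}$ from the present round, so every worker of $C_j$ knows $Y_{t,j}$.
- Column $i$ of $P\Delta_t$ involves only $P$ and the gradients of worker $i$.

**Theorem 2.** *For every partition and every $T$, Algorithm 1 with $\eta=\min\{\sqrt{\ell L/(6\Gamma T)},\ 1/(\sqrt s\,\tau D)\}$ satisfies*
$$\mathrm{Reg}_T\le10\sqrt{\Gamma T\,\frac{\ln(2m/s)}{\ln(2\Gamma/s)}}+2\sqrt s\,\tau D\ell .$$
*For $T\ge T_0$, the right side is at most $12\sqrt{\Gamma T\ell/L}$.*

*Proof.* Consider a window of $n$ rounds with gradient sum $\Delta$, and let $\Phi'=m/s+\varphi(\eta A+\eta\Delta)$. Until the last step, sums over $t$ range over this window.

Since $\|\eta\Delta\|\le\eta\sqrt s\,\tau D\le1$, Lemma 1 applies. Using $\|\Delta\|_F^2\le\operatorname{tr}(\Delta^\top P\Delta)$ and $1+e^L\le4\Gamma/s$, we get
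$$\Phi'-\Phi\le\eta\langle\nabla\varphi(\eta A),\Delta\rangle+\frac{2\eta^2}{L}\Big[\operatorname{tr}(\Delta(Q-I)\Delta^\top)+\frac{4\Gamma}{s}\operatorname{tr}(\Delta^\top P\Delta)\Big].\tag{4}$$

*The $P$ term.* We have
$$\operatorname{tr}(G_t^\top PG_t)=\|G_t\|_F^2+\operatorname{tr}\big((P-I)G_tG_t^\top\big)\le m+s\varphi(\eta A)=s\Phi.$$
Expanding the square gives
$$\operatorname{tr}(\Delta^\top P\Delta)\le ns\Phi+2\sum_t\langle G_t,P\Delta_t\rangle.\tag{5}$$

*The $Q$ term.* Write $|Y|_j^2=\operatorname{tr}(YQ_jY^\top)$. The triangle inequality for the seminorm defined by $Q-I$, followed by Cauchy–Schwarz, gives
$$\operatorname{tr}(\Delta(Q-I)\Delta^\top)\le\Big(\sum_j|\Delta^{(j)}|_j\Big)^2\le\Gamma\sum_j\frac{|\Delta^{(j)}|_j^2}{\gamma_j}.$$
Let $Y$ be the sum of $G_t^{(j)}$ over a stretch of $n'\le b_j$ rounds. For a singleton, $\|Y\|^2\le1$. For any other cluster, $\|Y\|^2\le sn'^2$. In both cases $\|Y\|^2\le\gamma_jn'$, so $|Y|_j^2\le\gamma_jn'\operatorname{tr}Q_j$.

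Split $\Delta^{(j)}$ into its odd and even stretches, use $|Y+Y'|_j^2\le2|Y|_j^2+2|Y'|_j^2$, and expand both squares. This gives
$$|\Delta^{(j)}|_j^2\le2\gamma_jn\operatorname{tr}Q_j+4\sum_t\langle G_t^{(j)},Y_{t,j}Q_j\rangle.$$
Since $\sum_j\operatorname{tr}Q_j\le\Phi$, it follows that
$$\operatorname{tr}(\Delta(Q-I)\Delta^\top)\le2n\Gamma\Phi+4\Gamma\sum_t\langle G_t,Z_t\rangle.\tag{6}$$

*Telescoping.* Substitute (5) and (6) into (4). By (3), the inner products add up to $-\eta\Phi\sum_t\langle G_t,W_t\rangle$. Therefore
$$\ln\frac{\Phi'}{\Phi}\le\frac{\Phi'-\Phi}{\Phi}\le-\eta\sum_t\langle G_t,W_t\rangle+\frac{12\eta^2n\Gamma}{L}.$$
Sum this over the windows of one parity. The potential starts at $m/s\ge1$. It ends at no less than $\frac12e^{\eta\|\bar A\|}$, where $\bar A$ is the total gradient of those windows. Adding the two parities, and using convexity and the triangle inequality,
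$$\mathrm{Reg}_T\le\sum_{t=1}^T\langle G_t,W_t\rangle+\Big\|\sum_{t=1}^TG_t\Big\|\le\frac{2\ell}{\eta}+\frac{12\eta\Gamma T}{L}.$$
The choice of $\eta$ gives the first claim, since $2\sqrt{24}<10$. For $T\ge T_0$ the additive term is at most $2\sqrt{s\ell T/3}$. Finally, $s\le\Gamma/L$ because $\ln(2x)\le x$. ∎

**Remark 3.** The two parities come from the interleaving of Weinberger and Ordentlich (2002), and the use of clusters follows van der Hoeven, Hadiji, and van Erven (2022). The division by $L$ comes from the local gradient steps, which are preconditioned by the shared feature matrix $P$. With a single cluster, $Z_t=0$ and $L=\ln(2\tau D)$.

## 4 Decentralized Periodic Communication

Theorem 1 needs a long layering, and Theorem 2 needs a cheap partition. We now show that every network has one or the other.

We use the metric Ramsey theorem of Mendel and Naor (2007). There is a universal constant $C_0$ such that, for every $\varepsilon\in(0,1)$, every $n$-point metric space has a subset of at least $n^{1-\varepsilon}$ points carrying an ultrametric $\rho$ with
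$$\operatorname{dist}\le\rho\le(C_0/\varepsilon)\operatorname{dist}.$$
The sparsity condition in the next proof is the local density used in work on graph bandwidth (Feige 2000). Passing to an ultrametric subset and ordering it is the method by which Keleti, Máthé, and Zindulka (2014) construct Lipschitz maps onto cubes.

**Lemma 2.** *If $w=s\tau\le m$, some partition has cost $\Gamma\le C\,wD_w\ln(2\Gamma)$, where $C$ is universal.*

*Proof.* Let $B(x,r)$ denote a closed ball of the network. Call a set $N$ *sparse* if $|N\cap B(x,r)|\le wr$ for all workers $x$ and all integers $r\ge1$. Fix an inclusion-maximal sparse set $N$. It is nonempty.

*A partition from $N$.* Call a ball *tight* if $|N\cap B(x,r)|=wr$. By maximality, every worker outside $N$ lies in a tight ball.

Scan the tight balls by decreasing radius, and keep each one that is disjoint from those already kept. The kept balls $B(x_j,r_j)$ satisfy $\sum_jwr_j\le|N|$. Every tight ball meets a kept ball of at least its own radius, so the balls $B(x_j,3r_j)$ cover all workers outside $N$.

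Assign each worker outside $N$ to one of these enlarged balls that contains it, and make the members of $N$ singletons. The cluster in the $j$-th ball costs at most $6wr_j$. Hence
$$|N|\le\Gamma\le7|N|.\tag{7}$$

*A layering from $N$.* Apply the Ramsey theorem to $N$ with $\varepsilon=1/\ln(3|N|)$. It gives $N'\subseteq N$ with $|N'|\ge|N|/e$ and an ultrametric satisfying $\operatorname{dist}\le\rho\le K\operatorname{dist}$, where $K=\lceil C_0\ln(3|N|)\rceil$.

Any two balls of an ultrametric are nested or disjoint. We can therefore order $N'$ as $x_1,x_2,\dots$ so that every $\rho$-ball is an interval. For $p<p'$, the points $x_p,\dots,x_{p'}$ all lie within $\rho$-distance $\rho(x_p,x_{p'})$ of $x_p$. They therefore lie in $B(x_p,\,K\operatorname{dist}(x_p,x_{p'}))$, and sparsity gives
$$p'-p+1\le wK\operatorname{dist}(x_p,x_{p'}).\tag{8}$$

For $0\le a<\lfloor|N'|/(2wK)\rfloor$, let $V_a$ consist of the points in positions $2wKa+1,\dots,2wKa+w$. If $x_p\in V_a$ and $x_{p'}\in V_{a'}$ with $a<a'$, then
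$$p'-p+1>2wK(a'-a)-w\ge wK(a'-a).$$
By (8), these sets form a layering. Since also $D_w\ge1$, we obtain $D_w\ge|N'|/(4wK)$. Thus $|N|\le4ewKD_w$, and (7) completes the proof. ∎

**Theorem 3.** *Let the network be connected and let $T\ge T_0$. If $s\tau\le m$, then for a universal constant $C$,*
$$\frac16\sqrt{s\tau D_{s\tau}T}\ \le\ R_T^*\ \le\ C\sqrt{s\tau D_{s\tau}T\,\ln(2s)\ln(2m/s)}.$$
*If $s\tau>m$, then $\frac16\sqrt{mT}\le R_T^*\le\sqrt{mT}$.*

*Proof.* Whenever the layering in Theorem 1 exists, we have $k\le D$ and $2^h\le m/s$. Hence $2(h+1)k\tau\le2\tau D\ell/\ln2\le T_0$. Also $\tau\le T_0$. So $T\ge T_0$ meets the horizon conditions of Theorem 1.

The lower bounds follow from Theorem 1 with $h=0$, and the last upper bound is (2). For the remaining bound, apply Theorem 2 to the partition of Lemma 2. Since $\Gamma\ge s$,
$$\frac{\Gamma}{L}\le C\,s\tau D_{s\tau}\,\frac{\ln(2\Gamma)}{\ln(2\Gamma/s)}\le C\,s\tau D_{s\tau}\Big(1+\frac{\ln s}{\ln2}\Big).\qquad∎$$

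**Remark 4.** For bounded $s$, the two sides differ by $O(\sqrt{\ln m})$. Theorem 4 below shows that both are attained: the lower one by the ring, and the upper one by the complete graph with $s=\tau=1$.

**Remark 5.** Neither the diameter nor the spectral gap can replace $D_{s\tau}$. A clique with a pendant path of $p$ vertices has a partition of cost $s\tau+p$, although $s\tau D\ge s\tau p$. Two equal cliques joined by an edge have spectral gap $O(1/m^2)$, as the ring does. Yet $D=3$, so Theorems 1 and 2 give this network the same order of regret as the complete graph.

## 5 Standard Networks

We now remove the logarithmic gap for four families of networks. They include the fully connected and ring networks tested by Yang and Li.

**Theorem 4.** *Let $T\ge T_0$. With universal implied constants:*

- *(a) On the complete graph with $s\tau\le m$, $\ R_T^*=\Theta\big(\sqrt{s\tau T\ln(2m/s)/\ln(2\tau)}\big)$.*
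- *(b) On a connected vertex-transitive graph with $s\tau D\le m^{1/8}$, $\ R_T^*=\Theta\big(\sqrt{s\tau DT\ln m/\ln(2\tau D)}\big)$.*
- *(c) On the $\sqrt m\times\sqrt m$ grid, $\ R_T^*=\Theta\big(\sqrt{T\min\{m,\,s\tau\sqrt m\}}\big)$.*
- *(d) On the ring, $\ R_T^*=\Theta(\sqrt{mT})$ for all $s$ and $\tau$.*

*Proof.* For the upper bounds, use (2) or Theorem 2 with one cluster, for which $\Gamma=s\tau D$ and $L=\ln(2\tau D)$. On the grid $\sqrt m\le D\le2\sqrt m$, so $\ell\le2L$.

For the lower bounds we exhibit layerings and apply Theorem 1. By Theorem 3 we may assume $w=s\tau\le m$.

(a) Take $k=1$ and $h=\lfloor\ln(m/w)/\ln(\tau+1)\rfloor$. Then
$$h+1\ge\max\Big\{1,\frac{\ln(m/w)}{\ln(2\tau)}\Big\}\ge\frac{\ln(2m/s)}{2\ln(2\tau)}.$$
This lower bound holds on every network.

(b) If $D<20$, the bound in (a) suffices, so let $D\ge20$.

We first recall a standard expansion bound (see Babai 1991). Route every ordered pair of vertices along a uniformly random shortest path. By transitivity, each vertex lies on at most $mD$ of these paths in expectation, not counting starting points. Every path from a set $X$ to its complement meets the outer boundary $\partial X$. Hence $|X|(m-|X|)\le mD\,|\partial X|$.

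Fix a vertex $x$ and an integer $r$ with $D/4\le r<D/2$. Ball sizes are submultiplicative, so $|B(x,r)|\ge m^{1/4}$. There are two disjoint balls of radius $r$, so $|B(x,r)|\le m/2$. The sphere of radius $r+1$ about $x$ therefore has size at least
$$\frac{m^{1/4}}{2D}\ge\frac{w\,m^{1/8}}{2}\ge w\,m^{1/16},$$
where the last step uses $m^{1/8}\ge D\ge20$.

Taking every other such sphere gives $k\ge(D/4-1)/2\ge D/10$ layers. Trim them to size $w(k\tau+1)^h$, where $h=\lfloor\ln m/(16\ln(k\tau+1))\rfloor$. Then $h+1\ge\ln m/(16\ln(2\tau D))$.

(c) Let $n=\sqrt m$ and $h=0$. If $w\le n$, take $w$ vertices from every other column, which gives $k\ge n/2$.

If $w>n$, list the vertices column by column, so that adjacent vertices differ in position by at most $n$. Cut the list into blocks of $w$ and keep every other full block. Positions in kept blocks $a<a'$ differ by more than $w(a'-a)>n(a'-a)$. This is a layering with $k\ge m/(4w)$.

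(d) Let $h=0$. If $w>m/2$, use one layer. Otherwise, cut a shortest path with at least $m/2$ vertices into blocks of $w$ and keep every other full block. This is a layering with $k\ge m/(8w)$. ∎

**Remark 6.** For $s=1$ and $2\le\tau\le m$, the complete graph has minimax regret $\Theta(\sqrt{\tau T\log_\tau m})$. The factor $\sqrt\tau$ is unavoidable even though every worker receives its own feedback immediately. The usual factor $\sqrt{\ln m}$ disappears once $\tau$ is a fixed power of $m$. On large hypercubes with $s=\tau=1$, part (b) gives $\Theta(\sqrt T\,\ln m/\sqrt{\ln\ln m})$.

## 6 Conclusion

For long horizons, we determined the minimax regret of nuclear-norm multi-task learning under periodic communication. The result is tight up to constants on the networks of Table 1, and up to a logarithmic factor on every connected network. When $s\tau D_{s\tau}$ is of order $m$, no algorithm improves on independent learning by more than a constant factor. When it is smaller than $m$ by more than the logarithmic factors of Theorem 3, Algorithm 1 does.

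The lower bounds also apply to learners with short messages, limited computation or predictions confined to the nuclear-norm ball. The upper bounds do not account for these restrictions. Whether the same rates can be reached under them is left open, as is a formula that is tight up to constants on all networks.
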